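# UNIFORM CONCENTRATION OF SPECTRA OF RANDOM MATRICES: ELLIPTICAL DISTRIBUTIONS, MIXTURES AND THE DVORETZKY–KIEFER–WOLFOWITZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

We consider the sample covariance matrix of $n$ independent observations of $p$ variables. When $p$ and $n$ are comparable, its spectral distribution function is known to be within order $n^{-1/2}$ of its mean at each fixed point, whatever the law of the data. We ask whether this holds at all points simultaneously, as it does for the empirical distribution function of an i.i.d. sample.

We show that it does not. For $p=n$, the largest possible expected Kolmogorov distance to the mean is asymptotic to $\frac12\sqrt{\log n/n}$, and Gaussian mixtures attain this value. The same asymptotics hold for random principal submatrices of a Hermitian matrix, which disproves a conjecture of Chatterjee and Ledoux.

For elliptical distributions and a generalization of this family, on the other hand, the rate $n^{-1/2}$ is valid, with no assumption on the radius or the scatter matrix. For mixtures of $L$ such distributions, the worst case is of order $\sqrt{\min(L,\log n)/n}$.

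**1. Introduction.** In high-dimensional statistics, the eigenvalues of a sample covariance matrix are often summarized by their empirical distribution function, which is then compared with a deterministic curve. Such a comparison involves the whole curve. To interpret it, we need to know how far the empirical distribution function can stray from its mean anywhere on the real line.

For an i.i.d. sample of $n$ real numbers, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [3, 15] settles the matter. The largest deviation is of order $n^{-1/2}$, like the deviation at a single point, and the constants do not depend on the law of the sample.

For eigenvalues, there is an equally general result at a single point. In his study of elliptically distributed data, El Karoui ([4], Lemma 6) considered $M=\sum_{i=1}^n v_iv_i'$, assuming only that the vectors $v_i\in\mathbb R^p$ are independent. He showed that the Stieltjes transform $m_p(z)$ of $M$ satisfies
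$$P\big(\operatorname{Im}[z]\,|m_p(z)-\mathbf E m_p(z)|>t\big)\le 4\exp\big(-t^2p^2/(16n)\big).$$
Guntuboyina and Leeb [6] proved a bound of the same form for the spectral distribution function at a fixed point, and showed that its order is optimal. The right-hand side does not depend on $z$. It is therefore natural to ask whether a supremum over $z$ can be put inside the probability, that is, whether there is a DKW inequality for spectra. One may ask this for arbitrary independent vectors, or for the elliptical models that motivated [4].

A union bound gives uniformity at the cost of a factor $\sqrt{\log n}$. The closest earlier work we know of suggests that this factor is an artifact. Chatterjee and Ledoux [2] studied a uniformly chosen principal submatrix of order $n$ of an arbitrary Hermitian matrix, and bounded the expected Kolmogorov distance of its spectral distribution from the mean by $O(\log n/\sqrt n)$. In Remark (ii) after their Theorem 1, they indicated that $\log n$ could probably be improved to $\sqrt{\log n}$, and conjectured that the true bound is $C/\sqrt n$. Other uniform results need regularity of the spectrum. Bobkov and Götze [1] assume a bounded density for the mean distribution, and local laws such as [10] give much faster rates under conditions on the entries and on the population covariance.

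We show that the logarithm is necessary, and we find the exact constant when $p\ge n$. The reason is a difference between eigenvalues and i.i.d. points. An interval containing about $\sqrt n$ i.i.d. points has a count that fluctuates by $n^{1/4}$, whereas an interval containing about $\sqrt n$ eigenvalues can have a count that fluctuates by $\sqrt n$. There is room in the spectrum for nearly $\sqrt n$ such intervals. We construct Gaussian mixtures for which the counting function records a different statistic of the sample at each of them. The construction also disproves the conjecture of [2].

We then show that elliptical data cannot behave in this way. For them, fluctuations of order $\sqrt n$ come only from the radii, as Li and Yao [13] found for smooth spectral statistics of scale mixtures. The spectrum depends monotonically on the radii, and this lets us use the classical theory of empirical distribution functions. The resulting inequality needs no moments of the radius and no condition on the scatter matrix. Together, the two results determine the worst-case rate for every number of mixture components.

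Section 2 treats arbitrary independent vectors and random principal submatrices. Section 3 treats generalized elliptical distributions and their mixtures.

**2. On sums of independent rank one matrices.** We first fix some notation. For a Hermitian matrix $M$ of order $p$, let $N_M(x)$ be the number of eigenvalues larger than $x$, so that $F^M=1-N_M/p$ is the spectral distribution function. Let $\iota(M)$ be the number of negative eigenvalues. We write $v'$ for the transpose of $v$, $\|\cdot\|_F$ for the Frobenius norm, and $A\preceq B$ when $B-A$ is positive semidefinite. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

Given independent random vectors $v_1,\dots,v_n$ in $\mathbb R^p$, we set
$$M_n=\sum_{i=1}^n v_iv_i',\qquad N=N_{M_n},\qquad \Delta=\sup_x|N(x)-\mathbf EN(x)|=p\,\|F^{M_n}-\mathbf EF^{M_n}\|_\infty .$$
Rescaling $M_n$ does not change $\Delta$, and centering the data at the sample mean changes it by at most $2$. Our results therefore apply to the usual sample covariance matrix.

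We use the following standard facts (see [8]).

- $N_M(x)$ is nondecreasing in $M$ for the order $\preceq$. Adding a positive semidefinite matrix of rank $k$ increases it by at most $k$. Deleting a row and the matching column lowers it by $0$ or $1$.
- If $X-Y$ has rank $k$, then $|N_{X'X}(x)-N_{Y'Y}(x)|\le k$.
- Congruence preserves the numbers of positive and negative eigenvalues. A symmetric block matrix with an invertible diagonal block is congruent to the direct sum of that block and its Schur complement.

We also use the Azuma–Hoeffding inequality in the following form (see [16]). If $Z-\mathbf EZ$ is a sum of $n$ martingale differences, each lying conditionally in an interval of length $1$, then
$$\log\mathbf E\,e^{\eta(Z-\mathbf EZ)}\le n\eta^2/8\qquad\text{for all real }\eta. \tag{1}$$
In particular, $\operatorname{var}(Z)\le n/4$ and each tail of $Z-\mathbf EZ$ beyond $t\sqrt n$ has probability at most $e^{-2t^2}$.

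2.1. *A discretization lemma.* The following lemma turns pointwise bounds into uniform ones. The argument is classical and is also used in [2].

LEMMA 1. *Let $N$ be a random nonincreasing, right-continuous function from an interval to $[0,n]$. Suppose that, for some $\eta>0$, some $\psi$ and all $x$,*
$$\log \mathbf E\,e^{\pm\eta(N(x)-\mathbf EN(x))}\le\psi .$$
*Then, for every integer $J\ge1$,*
$$\mathbf E\sup_x|N(x)-\mathbf EN(x)|\le \frac nJ+\frac{\psi+\log(2J)}{\eta}.$$

PROOF. Split $[0,n]$ into $J$ intervals of length $n/J$. Their preimages under $\mathbf EN$ are intervals $I_j$. For each nonempty $I_j$, let $U_j=\sup_{I_j}N$ and $V_j=\inf_{I_j}N$. These are limits of $N(x)$ along deterministic sequences. By bounded convergence, they satisfy the assumed exponential bound, and $\mathbf EU_j-\mathbf EV_j\le n/J$. For $x\in I_j$,
$$|N(x)-\mathbf EN(x)|\le n/J+\max(U_j-\mathbf EU_j,\ \mathbf EV_j-V_j).$$
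By Jensen's inequality, the maximum of these at most $2J$ centered variables has mean at most $\eta^{-1}\log(2Je^{\psi})$. □

2.2. *The uniform rate.* We can now state the main result of this section.

THEOREM 1. *Let $s=\min(n,p)$.*

(i) *For any independent $v_1,\dots,v_n$ in $\mathbb R^p$ and any $t>0$,*
$$\mathbf E\Delta\le\tfrac12\sqrt{n\log(16n)}+\sqrt n,\qquad P\big(\Delta\ge\mathbf E\Delta+t\sqrt n\big)\le e^{-2t^2}.$$

(ii) *There are mixtures of $\lceil\log^4s\rceil+1$ centered Gaussian distributions on $\mathbb R^p$ such that, for an i.i.d. sample of size $n$,*
$$\mathbf E\Delta\ge\big(\tfrac12-o(1)\big)\sqrt{s\log s}\qquad\text{as }s\to\infty .$$

(iii) *If $s$ exceeds an absolute constant, then for every $L\ge1$ there is a mixture of at most $L+1$ centered Gaussian distributions for which $\mathbf E\Delta\ge c\sqrt{s\min(L,\log s)}$.*

*In particular, when $p\ge n\to\infty$, the supremum of $\mathbf E\Delta$ over all laws is asymptotic to $\frac12\sqrt{n\log n}$. When $p/n\to\rho\in(0,\infty)$, the supremum of $\mathbf E\|F^{M_n}-\mathbf EF^{M_n}\|_\infty$ has exact order $\sqrt{\log n/n}$.*

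Part (i) combines the pointwise bound of [6] with Lemma 1, and is included for its constant. The new content is in (ii) and (iii). They show that the union bound loses nothing to first order, even for identically distributed observations. They also have the following consequence.

COROLLARY 1. *For a deterministic Hermitian matrix $\mathcal M$ of any order at least $n$, let $A$ be a uniformly chosen principal submatrix of order $n$. Then, as $n\to\infty$,*
$$\sup_{\mathcal M}\ \mathbf E\|F^A-\mathbf EF^A\|_\infty=\big(\tfrac12+o(1)\big)\sqrt{\frac{\log n}{n}} .$$
*The same holds if the supremum is restricted to real positive semidefinite matrices of order $n^2$. In particular, the bound $C/\sqrt n$ conjectured in [2] is false.*

2.3. *Proof of Theorem 1.* We begin with the upper bound. We then show that the spectrum of a Gaussian mixture can be made to record prescribed sums of the numbers of observations drawn from its components. Finally, we choose these sums so that one of them is likely to be unusually large.

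2.3.1. *The upper bound.* Replacing one $v_i$ changes $N(x)$ by at most $1$. Indeed, both values exceed the count for the other $n-1$ vectors by $0$ or $1$. Hence (1) applies to $N(x)$, and also to $\Delta$, which gives the tail bound in (i).

For $x<0$ we have $N(x)=p$, and for $x\ge0$ we have $N(x)\in[0,n]$. Apply Lemma 1 on $[0,\infty)$ with
$$J=\lceil\sqrt n\rceil,\qquad \psi=n\eta^2/8,\qquad \eta^2=8\log(2J)/n .$$
We get $\mathbf E\Delta\le\sqrt n+\sqrt{(n/2)\log(2J)}$. Since $2J\le4\sqrt n$, part (i) follows.

2.3.2. *Reading sample sizes from the spectrum.* Let $n,L,K,m,q$ be positive integers. We call an integer vector $(n_0,\dots,n_L)$ *admissible* if its entries sum to $n$, $n_0\ge LKm$, and $q\le n_l\le q+m$ for $1\le l\le L$.

LEMMA 2. *Let $T_1,\dots,T_K$ be arbitrary subsets of $\{1,\dots,L\}$, and let $\delta>0$ and $\theta\ge1$. There are covariance matrices $\Sigma_0,\dots,\Sigma_L$ of order $L(q+Km)$, and points $x_1,\dots,x_K>0$, with the following property.*

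*Suppose that $(n_0,\dots,n_L)$ is admissible, that $v_1,\dots,v_n$ are independent, and that $n_l$ of them are $\mathcal N(0,\Sigma_l)$ for each $l$. Then, with probability at least $1-\delta$,*
$$N(x)=Lq+Lm(K-k)+\sum_{l\in T_k}(n_l-q)\qquad\text{for all }k\text{ and all }x\in[x_k/\theta,\theta x_k]. \tag{2}$$

The important feature is the dimension. The large number $q$ is paid only once per component, while each additional set $T_k$ costs only $Lm$ dimensions.

PROOF. We work in $\mathcal U\oplus\mathcal V$, where $\mathcal U$ is the direct sum of $L$ copies of $\mathbb R^q$ and $\mathcal V$ is the direct sum of $L$ copies of $\mathbb R^K\otimes\mathbb R^m$. The construction depends on a positive diagonal matrix $A_0$ of order $K$, vectors $b_1,\dots,b_L\in\mathbb R^K$, and a number $t>0$. Let $A=\bigoplus_{l}(A_0\otimes\mathrm{Id}_m)$. The components of the mixture are as follows, with $g,h,z$ independent standard Gaussian vectors.

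- An observation of type $l\ge1$ is $(t\,g,\ b_l\otimes h)$, placed in the $l$th summands of $\mathcal U$ and $\mathcal V$. Here $g\in\mathbb R^q$ and $h\in\mathbb R^m$.
- An observation of type $0$ is $(0,A^{1/2}z)$, with $z\in\mathcal V$.

Let $G_l$ and $H_l$ be the matrices whose rows are the $n_l$ vectors $g$ and $h$ of type $l$. Let $W_0$ be the sum of the $n_0$ matrices $zz'$. Then
$$M_n=\begin{pmatrix}t^2U&tV\\ tV'&Q\end{pmatrix},$$
where
$$U=\bigoplus_l G_l'G_l,\qquad V=\bigoplus_l G_l'(b_l'\otimes H_l),\qquad Q=A^{1/2}W_0A^{1/2}+\bigoplus_l b_lb_l'\otimes H_l'H_l .$$
Since $n_l\ge q$, the matrix $U$ is a.s. positive definite. The Schur complement $S=Q-V'U^{-1}V$ equals
$$S=A^{1/2}W_0A^{1/2}+\bigoplus_l b_lb_l'\otimes W_l,\qquad W_l=H_l'\big(\mathrm{Id}-G_l(G_l'G_l)^{-1}G_l'\big)H_l .$$
By admissibility, a.s. $W_0$ is invertible and $W_l$ has rank $n_l-q$ for $l\ge1$. We now choose the parameters in three steps.

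*Step 1: the random factors.* The laws of $W_0,\dots,W_L$ do not depend on $A_0$, the $b_l$ or $t$, and there are finitely many admissible vectors. So we can fix $a>1$ such that, for each admissible vector, with probability at least $1-\delta/2$ all nonzero eigenvalues of $W_0,\dots,W_L$ lie in $[1/a,a]$.

Let $\Pi_l$ be the orthogonal projection onto the range of $W_l$. On the event just described,
$$a^{-1}S_0\preceq S\preceq aS_0,\qquad S_0=\bigoplus_l\Big[(A_0+b_lb_l')\otimes\Pi_l+A_0\otimes(\mathrm{Id}_m-\Pi_l)\Big]. \tag{3}$$
The $l$th block of $S_0$ has the eigenvalues of $A_0+b_lb_l'$, each with multiplicity $n_l-q$, and those of $A_0$, each with multiplicity $m-(n_l-q)$.

*Step 2: the choice of $A_0$ and $b_l$.* Let $D=2a\theta$ and set
$$x_k=D^{5k},\qquad \alpha_k=D^{5k-2},\qquad \beta_{l,k}=\begin{cases}D^{5k+1},& l\in T_k,\\ D^{5k-1},& l\notin T_k.\end{cases}$$
Then $\alpha_1<\beta_{l,1}<\alpha_2<\dots<\alpha_K<\beta_{l,K}$. Take $A_0=\operatorname{diag}(\alpha_1,\dots,\alpha_K)$. Following a classical formula that goes back to Löwner [14], define the coordinates of $b_l$ by
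$$b_{l,j}^2=(\beta_{l,j}-\alpha_j)\prod_{i\ne j}\frac{\beta_{l,i}-\alpha_j}{\alpha_i-\alpha_j}.$$
The right-hand side is positive by interlacing. The monic polynomials $\det(x\,\mathrm{Id}-A_0-b_lb_l')$ and $\prod_i(x-\beta_{l,i})$ have degree $K$ and agree at $\alpha_1,\dots,\alpha_K$, so they are equal. Hence $A_0+b_lb_l'$ has eigenvalues $\beta_{l,1},\dots,\beta_{l,K}$.

We count the eigenvalues of the $l$th block of $S_0$ above $x_k$. Each index $j>k$ contributes $m$ of them. The index $k$ contributes $n_l-q$ if $l\in T_k$, and none otherwise. Smaller indices contribute none. Moreover, no eigenvalue of $S_0$ lies in $(x_k/D,Dx_k)$. Therefore, when (3) holds, $S$ has no eigenvalue in $[x_k/\theta,\theta x_k]$, and on this interval
$$N_S(x)=Lm(K-k)+\sum_{l\in T_k}(n_l-q). \tag{4}$$

*Step 3: the choice of $t$.* Let $x$ be one of the $2K$ points $\theta^{\pm1}x_k$. The matrix $M_n-x\,\mathrm{Id}$ is congruent to
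$$\begin{pmatrix}U-xt^{-2}\mathrm{Id}&V\\ V'&Q-x\,\mathrm{Id}\end{pmatrix}.$$
As $t\to\infty$, this converges to a matrix congruent to $U\oplus(S-x\,\mathrm{Id})$. When (3) holds, the limit is invertible and has $Lq+N_S(x)$ positive eigenvalues. Thus $N(x)=Lq+N_S(x)$ for all $t$ beyond a finite random threshold.

Fix $t$ so large that, for each admissible vector, the probability that (3) holds but $t$ does not exceed all $2K$ thresholds is at most $\delta/2$. Then (4) gives (2) at the endpoints of the intervals, with probability at least $1-\delta$. It holds between the endpoints by monotonicity. □

2.3.3. *Choice of the mixture.* Fix $\gamma\in(0,1/8]$ and an integer $1\le L\le\lceil\log^4s\rceil$. All estimates in this subsubsection are for large $s$, uniformly in $L$ and in the sets $T_k$. Let
$$u=\Big\lfloor\frac{(1-\gamma)s}{L}\Big\rfloor,\qquad m=2\lceil\sqrt u\log s\rceil,\qquad q=u-\frac m2,\qquad K=\lfloor s^{1/2-\gamma}\rfloor .$$
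Then $q\ge1$ and $LKm=o(s)$, so $L(q+Km)\le s\le p$. Apply Lemma 2 with $\delta=s^{-2}$ and $\theta=s$, and pad the vectors with zeros to obtain vectors in $\mathbb R^p$. Give weight $u/n$ to each of the components $1,\dots,L$, and the remaining weight to component $0$.

For an i.i.d. sample from this mixture, let $n_l$ be the number of observations of type $l$, and set
$$\xi_l=n_l-u\quad(1\le l\le L),\qquad Z_k=\sum_{l\in T_k}\xi_l .$$
Each $n_l$ with $l\ge1$ is binomial with mean $u$. By Bernstein's inequality,
$$P\big(\max_l|\xi_l|>m/2\big)\le2L\exp(-\log^2s/4)\le s^{-2}. \tag{5}$$
Outside this event, $n_0\ge n-Lu-Lm/2\ge\gamma s-o(s)\ge LKm$, so the counts are admissible. Hence, except on an event of probability at most $2s^{-2}$, (2) holds and
$$N(x_k)=c_k+Z_k\quad\text{for all }k,\qquad c_k=Lq+Lm(K-k)+|T_k|\,m/2 .$$

Both $c_k$ and $N(x_k)$ lie in $[0,s]$, and $\mathbf E\max_kZ_k^2\le L\sum_l\mathbf E\xi_l^2\le Ls$. By the Cauchy–Schwarz inequality, the exceptional event contributes little:
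$$\mathbf E\max_k|N(x_k)-c_k-Z_k|\le 2s^{-1}+\sqrt{2L/s}=o(1).$$
Since $\mathbf EZ_k=0$, we conclude that
$$\mathbf E\Delta\ \ge\ \mathbf E\max_k|N(x_k)-\mathbf EN(x_k)|\ \ge\ \mathbf E\max_k|Z_k|-o(1). \tag{6}$$
The law of $\xi=(\xi_1,\dots,\xi_L)$ does not depend on the sets $T_k$, which we are still free to choose.

2.3.4. *End of the proof.* For (iii), take $\gamma=1/8$. Replacing $L$ by $\min(L,\lfloor\log_2K\rfloor)$, we may assume that $2^L\le K$. Let the list $T_1,\dots,T_K$ contain every subset of $\{1,\dots,L\}$. Then $\max_k|Z_k|\ge\frac12\sum_l|\xi_l|$.

A centered binomial variable with variance $\sigma^2\ge1$ has fourth moment at most $4\sigma^4$. By Hölder's inequality, its first absolute moment is at least $\sigma/2$. Here $\sigma^2=u(1-u/n)\ge\gamma u$, so $\mathbf E\max_k|Z_k|\ge cL\sqrt u\ge c\sqrt{sL}$. With (6), this proves (iii).

For (ii), take $L=\lceil\log^4s\rceil$. Let $\varepsilon_{k,l}$ be independent random signs, independent of $\xi$, and let $T_k=\{l:\varepsilon_{k,l}=1\}$. Then
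$$Z_k=\frac12\sum_l\xi_l+\frac12\sum_l\varepsilon_{k,l}\xi_l,\qquad \mathbf E\Big|\sum_l\xi_l\Big|\le\sqrt s. \tag{7}$$

We first check that $\|\xi\|_2^2$ is close to its mean, which is $Lu(1-u/n)=(1-\gamma-o(1))s$. Write $\pi=u/n\le1/L$. Expanding each $\xi_l$ as a sum of $n$ centered indicators gives
$$\operatorname{var}(\xi_l^2)\le4u^2,\qquad \operatorname{cov}(\xi_l^2,\xi_j^2)\le3n\pi^3+2n^2\pi^4\le5u^2/L^2\quad(l\ne j).$$
So $\operatorname{var}(\|\xi\|_2^2)\le9Lu^2=o(s^2)$. Together with (5), this shows that, with probability tending to $1$,
$$\|\xi\|_2^2\ge(1-2\gamma)s\qquad\text{and}\qquad\|\xi\|_\infty\le m/2 . \tag{8}$$

We now use Kolmogorov's converse exponential inequality ([12], Lemma 8.1). For each $\gamma>0$ there are $t_0,\epsilon_0>0$ such that, for any deterministic $\xi\ne0$ and independent signs $\varepsilon_l$,
$$P\Big(\sum_l\varepsilon_l\xi_l>t\|\xi\|_2\Big)\ge e^{-(1+\gamma)t^2/2}\qquad\text{whenever }t\ge t_0\text{ and }t\|\xi\|_\infty\le\epsilon_0\|\xi\|_2 .$$
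Take $t^2=(1-4\gamma)\log s$. Under (8), $t\|\xi\|_\infty/\|\xi\|_2=O((\log s)^{-1/2})$, so the inequality applies. It gives a probability of at least $s^{-1/2+3\gamma/2}$.

Given $\xi$, the $K$ signed sums in (7) are independent, and $Ks^{-1/2+3\gamma/2}\to\infty$. With probability tending to $1$, one of them therefore exceeds $t\|\xi\|_2$. Averaging over both $\xi$ and the signs, we obtain
$$\mathbf E\max_k|Z_k|\ge\big(\tfrac12-o(1)\big)\sqrt{(1-4\gamma)(1-2\gamma)\,s\log s}-\tfrac12\sqrt s .$$
Some deterministic choice of the signs does at least as well as this average. We use that choice in (6), and let $\gamma$ tend to $0$ sufficiently slowly. This proves (ii). □

REMARK 1. The same conclusion holds for Stieltjes transforms. Let $m_p(z)=p^{-1}\operatorname{trace}((M_n-z\,\mathrm{Id})^{-1})$ and
$$\Delta_*=p\sup_{\operatorname{Im}[z]>0}\operatorname{Im}[z]\,|m_p(z)-\mathbf Em_p(z)|.$$
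Integration by parts gives $\Delta_*\le\pi\Delta$. For the converse in our examples, note that
$$p\,x_k\operatorname{Im}[m_p(ix_k)]=\sum_j\frac{x_k^2}{\ell_j^2+x_k^2},$$
where the $\ell_j$ are the eigenvalues of $M_n$. At most $s$ of them are nonzero, so this sum always differs from $p-N(x_k)$ by at most $s$. When (2) holds with $\theta=s$, the difference is at most $1/s$. Hence the lower bounds (ii) and (iii) also hold for $\Delta_*$. Lemma 6 of [4] thus cannot be made uniform in $z$ without the factor $\sqrt{\log n}$.

2.4. *Proof of Corollary 1.* For the upper bound, reveal the $n$ selected indices one at a time. Given the first $j-1$ indices, compare two possible values of the $j$th. Transposing these two values couples the remaining choices so that the final index sets are equal or differ in one element. By interlacing, the two values of $N_A(x)$ differ by at most $1$. So (1) applies, and Lemma 1 gives, as in Section 2.3.1,
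$$\mathbf E\sup_x|N_A(x)-\mathbf EN_A(x)|\le\tfrac12\sqrt{n\log(16n)}+\sqrt n .$$

For the lower bound, take the mixture of Theorem 1(ii) with $p=n$. Draw $n^2$ independent vectors from it, and let $\mathcal M$ be their Gram matrix. Unconditionally, $A$ is the Gram matrix of $n$ i.i.d. vectors, so its spectrum has the law of the spectrum of $M_n$.

The conditional mean $U_k=\mathbf E[N_A(x_k)\mid\mathcal M]$ is a U-statistic of degree $n$ based on $n^2$ observations. Hoeffding's variance bound [7] gives
$$\operatorname{var}(U_k)\le\frac n{n^2}\operatorname{var}(N(x_k))\le\frac14 .$$
Therefore $\mathbf E\max_k|U_k-\mathbf EN(x_k)|\le\sqrt K\le n^{1/4}$. The lower bound in the proof of Theorem 1(ii) was obtained for the middle term of (6). It follows that
$$\mathbf E\max_k|N_A(x_k)-U_k|\ge\big(\tfrac12-o(1)\big)\sqrt{n\log n}.$$
The same inequality holds conditionally on some realization of $\mathcal M$. Dividing by $n$ completes the proof. □

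**3. Generalized elliptical distributions and their mixtures.** The examples of Section 2 need many mixture components. We now show that this is unavoidable, and that a DKW inequality does hold for a single elliptical distribution.

We say that a random vector $r\in\mathbb R^q$ belongs to $\mathcal P(\kappa)$ if $\mathbf E(r)=0$, $\mathbf E(rr')=\mathrm{Id}_q$, and it satisfies the Poincaré inequality
$$\operatorname{var}(f(r))\le\kappa\,\mathbf E\|\nabla f(r)\|_2^2$$
for all continuously differentiable $f$ with $f(r)$ integrable. Linear functions show that $\kappa\ge1$. The inequality holds with the same constant for the concatenation of independent vectors (see [11]). If $O$ has orthonormal columns, then $O'r$ also belongs to $\mathcal P(\kappa)$.

Adapting the terminology of [4], we call
$$v=\mu+\lambda\Gamma r$$
*generalized elliptical with constant $\kappa$* when $r\in\mathcal P(\kappa)$ and $\lambda$ is a real random variable independent of $r$. Here $\mu\in\mathbb R^p$ and the $p\times q$ matrix $\Gamma$ are deterministic and arbitrary. The Poincaré inequality is a stronger form of concentration than the one assumed in [4], but it covers the following examples.

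- All elliptical distributions, including the multivariate $t$ and Cauchy laws. Here $r$ is uniform on the sphere of radius $\sqrt q$, with $q\ge2$, and $\kappa=q/(q-1)\le2$.
- Gaussian distributions and their scale mixtures, with $\kappa=1$.
- Models in which $r$ is any isotropic log-concave vector. By Klartag's theorem [9], one can take $\kappa=C\log q$ for $q\ge2$.
- Gaussian copulas whose correlation matrix $R$ has its spectrum in $[a,a']$, with $a>0$. The copula is a $(2\pi)^{-1/2}$-Lipschitz image of $\mathcal N(0,R)$, so it has Poincaré constant at most $a'/(2\pi)$. Its covariance matrix has entries $(2\pi)^{-1}\arcsin(R_{i,j}/2)$ (see the Appendix of [4]), and so dominates $R/(4\pi)$ by the Schur product theorem. After whitening, $\kappa=2a'/a$.

We study the directions $r$ in Section 3.1 and the radii $\lambda$ in Section 3.2.

3.1. *Concentration of the number of negative eigenvalues.* Our aim is to show that $b$ directions contribute much less than $b$ to the variance of $N(x)$, whatever the rest of the matrix may be. We first need a lower tail bound for quadratic forms.

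LEMMA 3. *Let $r\in\mathcal P(\kappa)$, let $0\preceq S\preceq\mathrm{Id}$, and let $\tau=\operatorname{trace}(S)>0$. Then $P(r'Sr\le\tau/4)\le C\kappa^2/\tau^2$.*

PROOF. We may assume that $\tau\ge4\kappa\ge4$. The function $\varphi=(1+r'Sr)^{1/2}$ has gradient of norm at most $1$, so $\operatorname{var}(\varphi)\le\kappa$. Applying the Poincaré inequality to $(\varphi-\mathbf E\varphi)^2$ gives $\mathbf E(\varphi-\mathbf E\varphi)^4\le5\kappa^2$.

Now $(\mathbf E\varphi)^2\ge\tau-\kappa\ge3\tau/4$, while $r'Sr\le\tau/4$ implies $\varphi^2\le\tau/2$. The event therefore forces $|\varphi-\mathbf E\varphi|\ge\sqrt\tau/7$, and Markov's inequality concludes the proof. □

The next proof bounds the number of eigenvalues near $0$ by a Schur complement argument, as in [5]. The additional step is to choose a congruence that balances the two blocks. This removes any need for assumptions on $A$, $B$ or $q$.

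LEMMA 4. *Let $A$ be an invertible diagonal matrix of order $b$, and $B$ an invertible symmetric matrix of order $q$. Let $R$ be a $b\times q$ matrix with independent rows $r_1',\dots,r_b'$, where $r_j\in\mathcal P(\kappa)$. Then*
$$\operatorname{var}\left(\iota\begin{pmatrix}A&R\\R'&B\end{pmatrix}\right)\le C\kappa^2b^{2/3}.$$

PROOF. Let $\sigma^2=b^{1/3}$. For every $y>0$, the matrix in the statement is congruent to
$$H=\begin{pmatrix}yA&\sigma R\\ \sigma R'&\sigma^2B/y\end{pmatrix}.$$
Let $G=(H-i\,\mathrm{Id})^{-1}$, so that $\operatorname{Im}[G]=G^*G=(\mathrm{Id}+H^2)^{-1}$. Let $\omega_1$ and $\omega_2$ be the traces of the two diagonal blocks of $\operatorname{Im}[G]$.

The block inversion formula shows that $(\omega_1,\omega_2)$ tends to $(b,0)$ as $y\to0$, and to $(0,q)$ as $y\to\infty$. By bounded convergence and continuity, we can fix $y$ such that
$$\mathbf E\omega_1=\mathbf E\omega_2=:w .$$

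*Step 1: reduction to a bound on $w$.* We have $dG=-G\,(dH)\,G$ and $\|dH\|_F^2=2\sigma^2\|dR\|_F^2$. Also, $G$ has operator norm at most $1$, and $\|G\|_F^2=\omega_1+\omega_2$. So the gradient of $\omega_j$ with respect to $R$ has squared norm at most $2\sigma^2(\omega_1+\omega_2)$. The Poincaré inequality gives
$$\operatorname{var}(\omega_j)\le4\kappa\sigma^2w,\qquad j=1,2. \tag{9}$$

Let $f(x)=\frac12\big(1-x/\sqrt{1+x^2}\big)$. Then
$$|f(x)-1_{x<0}|\le\frac1{2(1+x^2)},\qquad f'(x)^2\le\frac1{4(1+x^2)} .$$
The first bound gives $|\iota(H)-\operatorname{trace}f(H)|\le(\omega_1+\omega_2)/2$. The second, with the Poincaré inequality, gives $\operatorname{var}(\operatorname{trace}f(H))\le\kappa\sigma^2w$. Hence
$$\operatorname{var}(\iota(H))\le2\kappa\sigma^2w+\mathbf E\omega_1^2+\mathbf E\omega_2^2\le10\kappa\sigma^2w+2w^2 .$$
It therefore suffices to prove that $w\le C\kappa b^{1/3}$. We may assume that $w\ge128\kappa\sigma^2$.

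*Step 2: the bound on $w$.* For $j\le b$, let $G^{(j)}$ be the resolvent at $i$ of the matrix obtained by deleting row and column $j$ of $H$. Let $S_j$ be the lower right $q\times q$ block of $\operatorname{Im}[G^{(j)}]$. Then $0\preceq S_j\preceq\mathrm{Id}$, and $S_j$ is independent of $r_j$. The Schur complement formula gives
$$\operatorname{Im}[G_{jj}]\le|G_{jj}|\le\frac1{1+\sigma^2r_j'S_jr_j}. \tag{10}$$
We also have $G_{kk}-G^{(j)}_{kk}=G_{kj}^2/G_{jj}$ for $k\ne j$, and $\sum_k|G_{kj}|^2=\operatorname{Im}[G_{jj}]$. It follows that $|\omega_2-\operatorname{trace}(S_j)|\le1$.

On the event $\{\omega_2\ge w/2\}$, we thus have $\operatorname{trace}(S_j)\ge w/4$ for every $j$. Condition on $S_j$ in (10), apply Lemma 3, and sum over $j$. This gives
$$\mathbf E\big[\omega_11_{\omega_2\ge w/2}\big]\le b\Big(\frac{16}{\sigma^2w}+\frac{C\kappa^2}{w^2}\Big)\le\frac{C\kappa b}{\sigma^2w}.$$
On the other hand, (9) gives $P(\omega_2<w/2)\le16\kappa\sigma^2/w\le1/8$ and $\mathbf E\omega_1^2\le2w^2$. By the Cauchy–Schwarz inequality, $\mathbf E[\omega_11_{\omega_2<w/2}]\le w/2$. Adding the two estimates, we find that $w^2\le C\kappa b/\sigma^2=C\kappa b^{2/3}$, which is enough. □

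COROLLARY 2. *Let $B_0$ be a deterministic symmetric matrix of order $p$, $\Gamma$ a deterministic $p\times q$ matrix, and $\lambda_1,\dots,\lambda_b$ real numbers. Let $r_1,\dots,r_b\in\mathcal P(\kappa)$ be independent, and let $M=B_0+\sum_j\lambda_j^2\,\Gamma r_jr_j'\Gamma'$. Then $\operatorname{var}(N_M(x))\le C\kappa^2b^{2/3}$ for every $x$.*

PROOF. We may discard the terms with $\lambda_j=0$. By right-continuity in $x$ and bounded convergence, we may also assume that $B=x\,\mathrm{Id}-B_0$ is invertible.

Let $A=\operatorname{diag}(\lambda_j^{-2})$ and $Q=\Gamma'B^{-1}\Gamma$, and let $R$ have rows $r_j'$. Taking the two Schur complements gives
$$N_M(x)=\iota\begin{pmatrix}A&R\Gamma'\\ \Gamma R'&B\end{pmatrix}=\iota(B)+\iota(A-RQR').$$
If $Q=0$, this is constant. Otherwise, write $Q=OQ_0O'$, with $Q_0$ invertible and $O$ having orthonormal columns. Then
$$\iota(A-RQR')=\iota\begin{pmatrix}A&RO\\O'R'&Q_0^{-1}\end{pmatrix}-\iota(Q_0^{-1}),$$
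and Lemma 4 applies to $RO$. □

3.2. *Dependence on the radii.* We now consider a mixture of $L$ generalized elliptical distributions, each with its own $\Gamma$ and its own laws of $\lambda$ and $r$. In this subsection all the vectors $\mu$ are $0$.

Let $l_i$ be the component from which $v_i$ is drawn, and let $\lambda_i$ be its radius. Write $\zeta=(l_i,\lambda_i)_{i\le n}$, and define
$$\bar N(x;\zeta)=\mathbf E[N(x)\mid\zeta],\qquad Y_l(t;\zeta)=\#\{i:l_i=l,\ |\lambda_i|>t\}.$$

LEMMA 5. *For any two configurations $\zeta$ and $\tilde\zeta$,*
$$\sup_x|\bar N(x;\zeta)-\bar N(x;\tilde\zeta)|\le\sum_{l=1}^L\sup_{t\ge0}|Y_l(t;\zeta)-Y_l(t;\tilde\zeta)|. \tag{11}$$
*Consequently, for an i.i.d. sample, $\mathbf E\sup_x|\bar N(x;\zeta)-\mathbf EN(x)|\le4\sqrt{nL}$.*

PROOF. Let $k_l$ be the $l$th term on the right of (11). List the absolute values of the radii in component $l$ in decreasing order, completed by zeros. Call the two lists $(a_j)$ and $(\tilde a_j)$.

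We claim that $a_{j+k_l}\le\tilde a_j$ for every $j$. Otherwise, at $t=\tilde a_j$ we would have $Y_l(t;\zeta)\ge j+k_l$ and $Y_l(t;\tilde\zeta)\le j-1$, contradicting the definition of $k_l$.

Within a component, the directions are i.i.d. So we can couple the two samples by giving the same direction to $a_{j+k_l}$ and $\tilde a_j$. Under this coupling, $M_n\preceq\tilde M_n+P$, where $P$ is positive semidefinite of rank at most $\sum_lk_l$. Hence $\bar N(x;\zeta)\le\bar N(x;\tilde\zeta)+\sum_lk_l$. Exchanging the roles of $\zeta$ and $\tilde\zeta$ proves (11).

Now let $\tilde\zeta$ be an independent copy of $\zeta$, and let $\pi_l$ be the mixture weights. By Jensen's inequality and (11), it suffices to bound $\sum_l\mathbf Ek_l$. Symmetrization with independent signs $\varepsilon_i$ gives
$$\mathbf Ek_l\le2\,\mathbf E\sup_{t\ge0}\Big|\sum_i\varepsilon_i1_{\{l_i=l,\ |\lambda_i|>t\}}\Big| .$$
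Given $\zeta$, these sums are partial sums of a simple random walk with at most $\#\{i:l_i=l\}$ steps. Doob's $L^2$ inequality yields $\mathbf Ek_l\le4\sqrt{n\pi_l}$. Finally, $\sum_l\sqrt{\pi_l}\le\sqrt L$. □

3.3. *A DKW inequality for generalized elliptical data.* We now combine the two estimates.

THEOREM 2. *Let $v_1,\dots,v_n$ be i.i.d. from a mixture of $L$ generalized elliptical distributions on $\mathbb R^p$, each with constant $\kappa$. Then, for all $n$ and $p$,*
$$\mathbf E\Delta\le4\sqrt{nL}+C\kappa^2\big(n^{3/7}\log(2n)+L\big).$$
*In particular, for a single generalized elliptical distribution and every $t>0$,*
$$P\Big(\|F^{M_n}-\mathbf EF^{M_n}\|_\infty\ge(4+\epsilon_n+t)\frac{\sqrt n}{p}\Big)\le e^{-2t^2},\qquad \epsilon_n=C\kappa^2n^{-1/14}\log(2n).$$

No limiting spectral distribution is assumed to exist. The radii may have arbitrarily heavy tails, and the matrices $\Gamma$ may be singular or arbitrarily ill-conditioned.

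PROOF. Subtracting the vectors $\mu$ changes the data matrix by a matrix of rank at most $L$. This changes $\Delta$ by at most $2L$, so we may assume that they are all $0$. By Lemma 5, it is enough to show that, for every $\zeta$,
$$\mathbf E\Big[\sup_x|N(x)-\bar N(x;\zeta)|\ \Big|\ \zeta\Big]\le C\kappa^2\big(n^{3/7}\log(2n)+L\big). \tag{12}$$

Condition on $\zeta$, and let $b=\lceil n^{3/7}\rceil$. Split the observations into at most $n/b+L$ blocks, each of size at most $b$ and contained in one component. Fix $x$, and write $N(x)-\bar N(x;\zeta)$ as a sum of martingale differences $d_j$ by revealing the directions one block at a time.

A block contributes a positive semidefinite matrix of rank at most $b$, so $|d_j|\le b$. By Corollary 2, the variance of $N(x)$ given all blocks but one is at most $C\kappa^2b^{2/3}$. By independence and Jensen's inequality, the conditional variance of $d_j$ given the past satisfies the same bound.

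Since $e^a\le1+a+a^2$ for $|a|\le1$, we obtain
$$\log\mathbf E\big[e^{\pm(N(x)-\bar N(x;\zeta))/b}\mid\zeta\big]\le C\kappa^2\,(n/b+L)\,b^{-4/3}.$$
Apply Lemma 1 on $[0,\infty)$, with $\eta=1/b$ and $J=n$. The left-hand side of (12) is then at most
$$1+C\kappa^2\big(nb^{-4/3}+L\big)+b\log(2n).$$
As $nb^{-4/3}\le n^{3/7}$, this proves (12). The tail bound follows from Theorem 1(i). □

The dependence on $L$ in Theorem 2 is of the right order until it reaches the general bound of Theorem 1.

COROLLARY 3. *Fix $\kappa\ge1$, and suppose that $p/n\to\rho\in(0,\infty)$. For large $n$, uniformly in $L\ge1$,*
$$\sup\ \mathbf E\|F^{M_n}-\mathbf EF^{M_n}\|_\infty\asymp\sqrt{\frac{\min(L,\log n)}{n}},$$
*where the supremum is over i.i.d. samples from mixtures of at most $L$ generalized elliptical distributions with constant $\kappa$. The implied constants depend only on $\kappa$ and $\rho$.*

PROOF. The upper bound follows from Theorem 2 when $L\le\log n$, and from Theorem 1(i) otherwise. For $L\ge2$, the lower bound follows from Theorem 1(iii), since Gaussian distributions are generalized elliptical with constant $1$.

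For $L=1$, take $v=\lambda g$, with $g$ standard Gaussian in $\mathbb R^p$ and $\lambda$ Bernoulli with mean $s/(2n)$, where $s=\min(n,p)$. Then $N(0)=\min(Y,p)$ a.s., where $Y$ is binomial with mean $s/2$. Since $\mathbf E(Y-p)_+\to0$, we get $\mathbf E\Delta\ge\mathbf E|Y-\mathbf EY|-o(1)\ge c\sqrt s$. □

**4. Conclusion.** Independence of the observations is enough to make the spectral distribution of a large sample covariance matrix concentrate at each point, but it does not give the DKW rate uniformly. When $p\ge n$, the elementary union bound is exact to first order, including its constant. The same is true for random principal submatrices.

The elliptical structure restores the DKW rate. At the scale $\sqrt n$, the eigenvalue counts of such data fluctuate only through the empirical distribution of the radii, which is a one-dimensional object. Each further mixture component adds another source of fluctuation, and about $\log n$ components already produce the worst possible order. A band of constant width around the empirical spectral distribution, meant to contain its mean, can thus have width of order $n^{-1/2}$ in an elliptical model. It needs the extra factor $\sqrt{\log n}$ to be valid for all distributions.

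Our results have three limitations. When $p/n\to\rho<1$, we have determined the order of the worst case but not its constant. The covariance matrices in Lemma 2 have widely separated eigenvalues, and we have not shown that well-conditioned mixtures can behave in the same way. Finally, Theorem 2 relies on a Poincaré inequality, so it does not cover those models of [4] in which concentration is available only for convex functions.
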